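# The Exact Efficiency Bound for Semi-Supervised Treatment Effect Estimation with Proportionally Many Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the average treatment effect can be estimated from $n$ labeled observational units and $N-n$ unlabeled covariate vectors when the number $p$ of confounders is proportional to $n$. The covariates are Gaussian with unknown mean and covariance, the propensity score is logistic, and the outcome regressions are linear. No sparsity is assumed, so neither nuisance function can be estimated consistently. For every positive limit of $p/n$ and every limit of $p/N$ below one, we derive an explicit efficiency bound and construct an asymptotically normal estimator that attains it. The bound holds for all affine-invariant estimators, and for all estimators when $N/n\to\infty$. Unlike in fixed dimension, unlabeled covariates can lower the bound by an arbitrarily large factor even when the treatment effect is constant.

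## 1 Introduction

In observational studies, treatments and outcomes are often expensive to record, while covariates are plentiful. Kato (2025) quantifies what the extra covariates contribute to estimating the average treatment effect (ATE). With $n$ labeled units among $N$ units from one population, the efficiency bound under $\sqrt n$ scaling is

$$
\mathbb E\left[\frac{\sigma_1^2(X)}{e(X)}+\frac{\sigma_0^2(X)}{1-e(X)}\right]+\frac nN\operatorname{Var}\tau(X),\tag{1}
$$

where $e$ is the propensity score, $\sigma_d^2$ the outcome variance, and $\tau(X)$ the conditional effect. Unlabeled covariates thus help only when effects are heterogeneous.

The estimators attaining (1) need consistent estimates of both nuisance functions. These do not exist when the number of relevant confounders is comparable to the number of labels, a natural situation when labels are expensive. Several estimators have been analyzed in this regime. To our knowledge, the smallest achievable variance has not been identified, even for a known covariate distribution.

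Our contributions are as follows.

- We derive the efficiency bound, with its exact constant, as a function of $p/n$ and $p/N$ (Theorem 3.2). Both $p<n$ and $p>n$ are covered.
- We construct an estimator attaining the bound, with valid Wald intervals, under no condition on the spectrum of the covariance matrix (Theorem 4.2).
- We show that when $N/n\to\infty$, no estimator improves on it in the local minimax sense, even one given the covariate distribution (Corollary 5.1).
- We evaluate the bound in closed form for a constant effect under weak confounding. There (1) shows no gain from unlabeled covariates, but the actual gain can be arbitrarily large (Corollary 6.1).

**Scope of the contribution.** We work in a Gaussian-design model, as is usual in this regime. The main technical result is local asymptotic normality (LAN) of a likelihood in which order $n$ coefficients of a nonlinear model have been integrated out, together with a formula for its Fisher information.

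**Related work.** Yadlowsky (2022) and Jiang et al. (2022) compute the inflated variances of standard ATE estimators when $p\asymp n$. Celentano and Wainwright (2023) obtain consistency for $p>n$ with known covariance. Chen et al. (2024) obtain $\sqrt n$-consistent moment estimators, and our preliminary estimator is of their type. These works do not give a matching lower bound. With known propensity scores, Wager et al. (2016) express the variance of regression adjustment through prediction error, and Mou et al. (2022) prove lower bounds up to constants.

Several of our tools come from elsewhere. Dicker and Erdogdu (2016) use a random-coefficient likelihood for fixed coefficients in the Gaussian linear model. Our working prior is the $g$-prior of Zellner (1986). For known covariance, equation (2) below is a multi-index form of the fixed-point equation of Barbier et al. (2019). We use the cavity method for log-concave measures (Talagrand, 2011, Chapter 3), and a linear-response idea familiar from mean-field inference (Opper and Winther, 2001).

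## 2 Problem Setting

### 2.1 Potential Outcomes and Average Treatment Effect

Let $X\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^p$, with $\Sigma\succ0$. The treatment $D\in\{1,0\}$ and the potential outcomes satisfy

$$
\operatorname{logit}P(D=1\mid X)=c_e+\beta_e^\top(X-\mu),\qquad Y(d)=c_d+\beta_d^\top(X-\mu)+\sigma_d\epsilon_d,
$$

where $\sigma_d>0$ and the standard normal errors are independent of $(X,D)$. All parameters are unknown. The ATE is $\tau=c_1-c_0$.

We treat two models together. In the *general model*, $\beta_e,\beta_1,\beta_0$ are linearly independent, and we put $k=3$. In the *constant-effect model*, $\beta_1=\beta_0$ and $\sigma_1=\sigma_0$ are imposed, $\beta_e$ and $\beta_0$ are linearly independent, and $k=2$.

### 2.2 Observation

We observe independent covariates $X_1,\dots,X_N$, and labels $L_i=(D_i,Y_i(D_i))$ for $i\le n$. This is the two-sample scenario of Kato (2025) with equal populations.

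An estimator, possibly randomized, is *affine-invariant* if it is unchanged when one invertible affine map is applied to all $N$ covariate vectors. Examples include Mahalanobis matching and doubly robust estimators built from unpenalized linear, logistic, or Riesz regressions on $(1,X)$.

### Notations and Assumptions

Write the $k$ distinct linear indices, with the propensity index first, as $\Lambda z$. Here $z\sim\mathcal N(0,I_k)$, and $\Lambda$ is lower triangular with positive diagonal. The *reduced parameter* $\theta$ collects the intercepts, $\Lambda$, and the noise levels. Its dimension does not depend on $p$.

Let $f_\theta(l\mid z)$ be the label density, and define

$$
g=\nabla_z\log f_\theta,\qquad s_h=h^\top\partial_\theta\log f_\theta .
$$

The density is positive, bounded, and log-concave in $z$, and $\nabla_z g$ is bounded. Shifting $z$ changes only the intercepts, so $f_\theta(l\mid z+\nu)=f_{\theta+Q\nu}(l\mid z)$ for a matrix $Q$. Write $\tau=\dot\tau^\top\theta$ and $\lambda=Q^\top\dot\tau$. The conditional effect is then $\tau+\lambda^\top z$. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

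**Assumption 2.1.** As $n\to\infty$, $p/n\to\gamma\in(0,\infty)$ and $\kappa_n:=p/N\to\kappa\in[0,1)$.

The labeled fraction tends to $\pi=\kappa/\gamma\le1$. If $p\ge N-1$, almost all covariate configurations are affinely equivalent, so an invariant estimator cannot use the covariates at all.

Let $\mathcal P_n(\theta,c)$ be the set of distributions in the model whose reduced parameter is within $c/\sqrt n$ of $\theta$. The mean, the covariance, and the orientation of the coefficient vectors are otherwise unrestricted.

## 3 Efficiency Bound

The bound is expressed through a model for a single unit. For a symmetric $k\times k$ matrix $T\succeq I$, let

$$
\omega\sim\mathcal N(0,I-T^{-1}),\qquad \xi\sim\mathcal N(0,T^{-1}),\qquad z=\omega+\xi,\qquad L\sim f_\theta(\cdot\mid z),
$$

with $\omega$ and $\xi$ independent. The vector $\omega$ represents the part of a unit's indices that can be predicted from the other units.

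Write $\mathbb E_*$ and $\operatorname{Cov}_*$ for conditioning on $(\omega,L)$, and set

$$
\tilde z=z-\mathbb E_*z,\qquad \bar g=T\,\mathbb E_*\xi,\qquad C(T)=\mathbb E\operatorname{Cov}_*(z),\qquad R=T-\kappa I .
$$

We choose $T$ to solve

$$
I-T\,C(T)=\gamma(T-I)R^{-1}.\tag{2}
$$

A change in $\theta$ also changes what the other units predict. To describe this response, define, for a $k\times k$ matrix $A$ and a symmetric matrix $\Delta$,

$$
\ell_{A,\Delta}=z^\top RA(I-T^{-1})^{-1}\omega+\tfrac12(z-R^{-1}T\omega)^\top\Delta\,(z-R^{-1}T\omega).
$$

With $\zeta=s_h+\ell_{A,\Delta}$, consider the following linear equations in $(A,\Delta)$:

$$
\begin{aligned}
\mathbb E\big[\operatorname{Cov}_*(z,\zeta)\,\bar g^\top\big]&=\gamma A,\\
T\,\mathbb E\operatorname{Cov}_*(\tilde z\tilde z^\top,\zeta)&=\Delta\,C(T)+\gamma(1-\kappa)R^{-1}\Delta R^{-1}.
\end{aligned}\tag{3}
$$

**Lemma 3.1.** Equation (2) has exactly one solution $T\succeq I$, and it satisfies $T\succ I$. For this $T$ and every $h$, the system (3) has exactly one solution.

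The proof is in Appendix A. Let $\ell_h$ denote the resulting function, and define the matrix $\mathcal I_0$ by

$$
h'^\top\mathcal I_0h=\mathbb E[s_{h'}s_h]-\mathbb E\operatorname{Cov}_*(s_{h'},\,s_h+\ell_h).\tag{4}
$$

All these integrals have fixed dimension.

**Theorem 3.2 (Efficiency bound).** Suppose that Assumption 2.1 holds. Then $\mathcal I_0$ is invertible. Define

$$
\boxed{\,V=\dot\tau^\top\mathcal I_0^{-1}\dot\tau+\pi\,\lambda^\top(I-T^{-1})\lambda\,}\tag{5}
$$

For every sequence of affine-invariant estimators $\check\tau_n$ and every continuous nondecreasing loss $w\ge0$,

$$
\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{P\in\mathcal P_n(\theta,c)}\mathbb E_P\,w\big(\sqrt n\,|\check\tau_n-\tau(P)|\big)\ \ge\ \mathbb E\,w\big(|\mathcal N(0,V)|\big).\tag{6}
$$

The proof is in Appendix D. The second term of (5) parallels the second term of (1), with the conditional effect replaced by its predictable part $\lambda^\top\omega$. The first term now depends on the unlabeled sample too.

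## 4 ATE Estimator

### 4.1 Working Likelihood

Let $\hat X_i=\hat\Sigma^{-1/2}(X_i-\bar X)$, where $\bar X$ and $\hat\Sigma$ are the mean and covariance, with divisor $N$, of all $N$ covariate vectors. Put $x_i=(1,\hat X_i^\top)^\top/\sqrt p$.

In the *working model*, a matrix $B\in\mathbb R^{(p+1)\times k}$ has independent standard normal entries, $z_i=B^\top x_i$, and $L_i\sim f_\theta(\cdot\mid z_i)$. Its log-likelihood is

$$
M_n(\theta)=\log\mathbb E_B\prod_{i\le n}f_\theta(L_i\mid B^\top x_i).
$$

The unlabeled covariates enter only through the standardization. The working model is a device: Theorems 3.2 and 4.2 concern fixed coefficients.

### 4.2 One-Step Estimator

Let $\psi(L)=(D,DY,(1-D)Y)^\top$ in the general model, and $\psi(L)=(D,Y)^\top$ in the constant-effect model. With sums over $i\le n$, the statistic

$$
\frac{\big(\sum\psi_i\hat X_i^\top\big)\big(\sum\psi_i\hat X_i^\top\big)^\top-p\sum\psi_i\psi_i^\top+\kappa_n\big(\sum\psi_i\big)\big(\sum\psi_i\big)^\top}{n^2(1-\kappa_n)}\tag{7}
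$$

estimates $\mathbb E[\psi z^\top]\,\mathbb E[\psi z^\top]^\top$. Appendix B.2 converts it into a $\sqrt n$-consistent estimator of $\theta$. Round that estimator to a grid of mesh $n^{-1/2}$ to obtain $\tilde\theta$, and define

$$
\hat{\mathcal I}=-\nabla^2M_n(\tilde\theta)/n,\qquad \hat\theta=\tilde\theta+\hat{\mathcal I}^{-1}\nabla M_n(\tilde\theta)/n,\qquad \hat\tau=\dot\tau^\top\hat\theta .
$$

This estimator is affine-invariant. The two derivatives are means and covariances under a strongly log-concave posterior, so they can be computed by sampling.

### 4.3 Asymptotic Normality

**Theorem 4.1 (LAN).** Suppose that Assumption 2.1 holds. Under the working model at $\theta$, for bounded $h_n$,

$$
M_n(\theta+h_n/\sqrt n)-M_n(\theta)=h_n^\top Z_n-\tfrac12h_n^\top\mathcal Ih_n+o_P(1),\qquad Z_n\xrightarrow{d}\mathcal N(0,\mathcal I),
$$

where $Z_n=\nabla M_n(\theta)/\sqrt n$, $\mathcal I\succ0$, and

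$$
\mathcal I^{-1}=\mathcal I_0^{-1}+\gamma^{-1}Q(I-\kappa T^{-1})Q^\top.\tag{8}
$$

**Theorem 4.2 (Asymptotic normality).** Suppose that Assumption 2.1 holds. For every $c$ and every sequence $P_n\in\mathcal P_n(\theta,c)$,

$$
\sqrt n\,\big(\hat\tau-\tau(P_n)\big)\xrightarrow{d}\mathcal N(0,V).
$$

Moreover, $\hat V=\dot\tau^\top\hat{\mathcal I}^{-1}\dot\tau-(n/p-n/N)\,|\lambda(\hat\theta)|^2$ converges to $V$ in probability.

The proofs are in Appendices B–D. Thus $\hat\tau$ attains (6) for every bounded loss, and Wald intervals can be formed without solving (2) or (3).

## 5 Many Unlabeled Data

**Corollary 5.1.** If $N/n\to\infty$, then (6) holds for every sequence of estimators, invariant or not, including estimators that are given $\mu$ and $\Sigma$.

An unlabeled sample of size $n\log\log n$ is therefore worth as much, to first order, as exact knowledge of a covariance matrix with order $n^2$ entries.

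## 6 Efficiency Gain

An estimator that discards some unlabeled covariates remains invariant. Theorems 3.2 and 4.2 therefore imply that $V$ cannot increase as $N$ grows. The following case shows how much it can decrease.

**Corollary 6.1.** In the constant-effect model, suppose that $\beta_e^\top\Sigma\beta_0=0$. Write $b^2=\beta_0^\top\Sigma\beta_0$, $\sigma=\sigma_0$, and $e_0=\operatorname{logit}^{-1}(c_e)$. As $\beta_e^\top\Sigma\beta_e\downarrow0$,

$$
V\to\frac{\sigma^2+x}{e_0(1-e_0)},
$$

where $x$ is the positive root of

$$
(1-\kappa)x^2+\big\{(1-\gamma)b^2-\gamma\sigma^2\big\}x=\gamma\sigma^2b^2.\tag{9}
$$

The proof is in Appendix E. The root is strictly increasing in $\kappa$. Without unlabeled covariates, $\kappa=\gamma$ and $\sigma^2+x=\sigma^2/(1-\gamma)$, the familiar inflation for least squares. This diverges as $\gamma\uparrow1$, whereas the value at $\kappa=0$ stays bounded.

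The table evaluates $\sigma^2+x$ for $b=\sigma=1$. The corresponding value from (1) is 1 throughout. Dashes mark cases with $\kappa\ge1$.

| $p/n$ | $N=n$ | $N=2n$ | $N=4n$ | $N\gg n$ |
|---|---|---|---|---|
| 0.5 | 2.00 | 1.82 | 1.76 | 1.71 |
| 0.9 | 10.00 | 3.20 | 2.71 | 2.43 |
| 2 | – | – | 7.61 | 4.56 |

## 7 Discussion and Limitations

The results assume Gaussian covariates, correctly specified regressions, and linearly independent indices. We do not prove robustness to departures from these conditions. For $\kappa>0$, optimality is established only among affine-invariant estimators, and we do not rule out Stein-type improvements outside that class. Covariate shift and the effect on the treated are not covered.

## 8 Conclusion

An exact efficiency theory for the ATE remains available when neither nuisance function can be learned consistently. In this regime, unlabeled covariates improve the adjustment for confounding as well as the averaging of conditional effects. Formula (5) measures both contributions, and one Newton step attains it.

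## A Proof of Lemma 3.1: The Single-Unit Equations

Existence of $T$ follows from Appendix C.4. Here we prove the remaining claims. Integration by parts in $z$ gives, for smooth $F$ with derivatives of polynomial growth,

$$
\mathbb E_*g=\bar g,\qquad \operatorname{Cov}_*(Tz-g,\,F)=\mathbb E_*\nabla_zF.\tag{10}
$$

### A.1 Uniqueness of $T$

Observing $\omega$ is equivalent to observing $(T-I)^{1/2}z$ in standard Gaussian noise. Write $C_*=\operatorname{Cov}_*(z)$. The derivative formula for Gaussian channels (Payaró and Palomar, 2009), applied given $L$, states that
$$dC=-\mathbb E[C_*\,dT\,C_*].$$
Log-concavity gives $C_*\preceq T^{-1}$. Hence $C$ is decreasing in the semidefinite order, and $c\mapsto c\,C(cT)$ is increasing for $c\ge1$.

Let $J(T)=T-TC(T)T=\mathbb E[\bar g\bar g^\top]$. It is increasing, because $dJ=\mathbb E[(I-TC_*)\,dT\,(I-C_*T)]$. It also satisfies $J(cT)\preceq cJ(T)$ for $c\ge1$.

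Equation (2) is equivalent to $T=\mathcal T(T)$, where

$$
\mathcal T(T)=\begin{cases}I+J(T)/\gamma,&\kappa=0,\\ \kappa I+(1-\kappa)\{\pi C(T)+(1-\pi)T^{-1}\}^{-1},&\kappa>0.\end{cases}
$$

In both cases $\mathcal T$ is increasing, and $\mathcal T(cT)\prec c\,\mathcal T(T)$ for $c>1$. Given solutions $T$ and $T'$, take the least $c$ with $T\preceq cT'$. If $c>1$, then $T\preceq\mathcal T(cT')\prec cT'$, contradicting minimality. Thus $T\preceq T'$, and $T=T'$ by symmetry.

Gaussian integration by parts gives $\mathbb E[\psi\bar g^\top]=\mathbb E[\psi z^\top]$, which is invertible by Appendix B.2. So $J\succ0$. At a solution, $J=\gamma(T-I)R^{-1}T$, and hence $T\succ I$.

### A.2 The Linear System

We also need an extended system. It has an additional unknown $m\in\mathbb R^k$, uses $\zeta=s_h+z^\top Rm+\ell_{A,\Delta}$ in (3), and includes the equation

$$
T\,\mathbb E\operatorname{Cov}_*(z,\zeta)=(\gamma I+R)m.\tag{11}
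$$

We show that both systems are nonsingular.

**Coordinates.** Work in an eigenbasis of $T$, with eigenvalues $t_a$. Put
$$r_a=t_a-\kappa,\qquad j_a=\gamma(t_a-1)/r_a\in(0,\gamma).$$
Multiply $z,\omega,\xi$ by $T^{1/2}$ and $\bar g$ by $T^{-1/2}$, keeping their names. By (2), the vectors $\omega,\bar g,\tilde z$ are then centered and uncorrelated, with diagonal covariances $t_a-1$, $j_a$, and $1-j_a$.

Reparametrize the unknowns by
$$U=T^{-1/2}\Delta T^{-1/2},\qquad e=T^{-1/2}Rm,\qquad j_by_{ab}=\gamma\sqrt{t_a/t_b}\,A_{ab}.$$
Up to a function of $\omega$,

$$
\zeta-s_h=\xi^\top(e+H\omega)+\tfrac12\xi^\top U\xi,\qquad H_{ab}=\frac{r_at_b}{r_bt_a}y_{ab}-\frac\kappa{r_b}U_{ab}.\tag{12}
$$

With $v=\operatorname{Cov}_*(z,\zeta)$, the system (3) becomes

$$
\mathbb E[v_a\bar g_b]=j_by_{ab},\qquad \mathbb E\operatorname{Cov}_*(\tilde z_a\tilde z_b,\zeta)=W_{ab}U_{ab},\tag{13}
$$

where $W_{ab}=1+\gamma-j_a-j_b+\gamma\kappa(1-\kappa)/(r_ar_b)$. Equation (11) becomes $\mathbb Ev_a=(1+\gamma/r_a)e_a$. Since $W$ is symmetric, both systems are square. It remains to show that $s_h=0$ forces $y=U=0$ and $e=0$.

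**A moment identity.** Let $s_h=0$. The score of $L$ given $\omega$, with respect to $\omega$, is $\bar g$. Gaussian integration by parts in $\omega$ therefore gives

$$
\frac{\mathbb E[v_a\omega_b]}{t_b-1}=\mathbb E[\partial_{\omega_b}v_a+v_a\bar g_b]=W_{ab}U_{ab}+(1-j_a)(H-U)_{ab}+j_by_{ab}.
$$

Call this quantity $H_{ab}+u_{ab}$. Substitution yields

$$
(t_b-1)u_{ab}=j_b\{U_{ab}+(t_b/t_a-1)y_{ab}\},\qquad H_{ab}=y_{ab}-\pi u_{ab}.\tag{14}
$$

**A variance inequality.** If the negative logarithm of a density has Hessian at least $I$, then

$$
\operatorname{Var}F\le|\mathbb E\nabla F|^2+\tfrac12\mathbb E|\nabla F-\mathbb E\nabla F|^2.\tag{15}
$$

We recall the argument, which follows Cordero-Erausquin et al. (2004). For the Langevin generator $\mathcal A$ and a test function $\phi$, the Bochner and Poincaré inequalities give
$$\mathbb E(\mathcal A\phi)^2\ge|\mathbb E\nabla\phi|^2+2\,\mathbb E|\nabla\phi-\mathbb E\nabla\phi|^2.$$
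Apply Cauchy–Schwarz to $-\mathbb E[F\mathcal A\phi]=\mathbb E[\nabla F^\top\nabla\phi]$. The functions $\mathcal A\phi$ are dense among centered functions in $L^2$, so (15) follows.

**Conclusion.** Take $F=v^\top\tilde z+\frac12\tilde z^\top U\tilde z$ in the inequality $\operatorname{Var}_*\zeta\ge2\operatorname{Cov}_*(\zeta,F)-\operatorname{Var}_*F$. By (13) and (15),

$$
\mathbb E\operatorname{Var}_*\zeta\ge\mathbb E|v|^2+\sum_{a,b}\big\{W_{ab}-\tfrac12(1-j_b)\big\}U_{ab}^2 .
$$

By (12), the left side equals $\mathbb E[v^\top(e+H\omega+U\bar g)]+\frac12\sum W_{ab}U_{ab}^2$. By Bessel's inequality,

$$
\mathbb E|v|^2\ge|\mathbb Ev|^2+\sum_{a,b}\big\{(t_b-1)(H_{ab}+u_{ab})^2+j_by_{ab}^2\big\}.
$$

Combining these three relations and using (14), we obtain

$$
0\ge(\mathbb Ev-e)^\top\mathbb Ev+\sum_{a,b}\Big\{j_b\frac{t_b}{t_a}y_{ab}^2+(1-\pi)(t_b-1)u_{ab}^2+\tfrac12(W_{ab}-1+j_b)U_{ab}^2\Big\}.
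$$

Here $W_{ab}-1+j_b\ge\gamma-j_a>0$. The first term is nonnegative when $e=0$, and is a positive definite form in $e$ under (11). All unknowns therefore vanish. ∎

## B Reduction to the Working Model

We also allow $N=\infty$, meaning that $\mu$ and $\Sigma$ are known. In that case $\hat X_i=\Sigma^{-1/2}(X_i-\mu)$, $\kappa_n=0$, and invariance refers to rotations of the $\hat X_i$.

For finite $N$, an invariant statistic depends only on the labels and the column space of the centered design. For $N=\infty$, it depends only on the labels and $(\hat X_i^\top\hat X_j)_{i,j\le n}$. The law of these *invariant data* depends only on $\theta$, so we may take $X_i\sim\mathcal N(0,I)$. Denote this law by $\mathbb P_\theta$ in the true model and by $\mathbb W_\theta$ in the working model. Split $B$ into its first row $b_0^\top$ and the remaining block $B_1$.

### B.1 Mixture Representation

**Lemma B.1.** We have $\mathbb W_\theta=\mathbb E\,\mathbb P_{\theta_*}$ for a random parameter $\theta_*$. Locally uniformly in $\theta$, $\sqrt n(\theta_*-\theta)\xrightarrow{d}\mathcal N(0,\mathcal W)$, where $\dot\tau^\top\mathcal W\dot\tau=(1-\kappa)|\lambda|^2/\gamma$.

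*Proof.* Let $N<\infty$. Compare the working model with a true model whose indices are i.i.d. $\mathcal N(\nu,\Gamma)$. Condition on the mean and the scatter matrix of $z_1,\dots,z_N$. In both models, rotation invariance makes the centered column space a uniform $p$-dimensional subspace of $\mathbf 1^\perp$, and makes the standardized latent columns a uniform $k$-frame in it. It therefore suffices to match the law of the mean and scatter. In the working model these are independent, with laws $\mathcal N(0,I/p)$ and $(N/p)\operatorname{Wishart}_k(p)$.

Take independent standard Wishart matrices $W_1,W_2$ with $p$ and $N-1-p$ degrees of freedom. The matrix beta variable
$$\mathsf B=(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$$
is independent of $W_1+W_2$. Set $\Gamma=(N/p)\mathsf B$ and $\nu\mid\mathsf B\sim\mathcal N(0,(I-\mathsf B)/p)$.

Given $\mathsf B$, the sample mean is $\mathcal N(0,I/p)$, so it is independent of the scatter. The scatter is distributed as $(N/p)\mathsf B^{1/2}(W_1+W_2)\mathsf B^{1/2}$. This matrix has the eigenvalues of $(N/p)W_1$, and both laws are orthogonally invariant, so the laws coincide.

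For $N=\infty$, take $\nu=b_0/\sqrt p$ and $\Gamma=B_1^\top B_1/p$.

Standardizing the indices gives a parameter $\theta_*$ that is smooth in $(\theta,\nu,\Gamma)$, with ATE $\tau+\lambda^\top\nu$. The delta method finishes the proof. ∎

The law $\mathbb P_\theta$ is obtained from the smooth i.i.d. experiment $(z_i,L_i)_{i\le n}$ by a randomization that does not involve $\theta$. Hence, locally,

$$
\|\mathbb P_\theta-\mathbb P_{\theta'}\|_{\rm TV}\le C\sqrt n\,|\theta-\theta'|.\tag{16}
$$

For the same reason, and by Lemma B.1, all the laws $\mathbb P_{\theta+h_n/\sqrt n}$ and $\mathbb W_{\theta+h_n/\sqrt n}$ with bounded $h_n$ are mutually contiguous.

### B.2 Preliminary Estimator

The matrix $\mathbb E[\psi z^\top]$ is lower triangular with positive diagonal. It is thus the Cholesky factor of the target of (7). Together with the means of $D$, $DY$, $(1-D)Y$, $DY^2$, and $(1-D)Y^2$, it determines $\theta$ smoothly:

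1. The pair $(\mathbb ED,\mathbb EDz_1)$ is the gradient of $\mathbb E\log(1+e^{c_e+\Lambda_{11}z_1})$, whose Hessian is positive definite. This determines $(c_e,\Lambda_{11})$.
2. The normal equations for regressing $Y$ on $(1,z)$ within each arm give the outcome parameters. In the constant-effect model, regress on $(1,D,z)$.

To bound the error of (7), condition on all indices and labels. Let $\Pi_1$ project onto $\mathbf 1\in\mathbb R^N$, and let $\Pi_0$ project onto the centered latent columns. Then
$$(\hat X_i^\top\hat X_j)_{i,j}=N(\Pi_0+\Pi'),$$
where $\Pi'$ is a uniform projection of rank $p-k$ within the range of $I-\Pi_1-\Pi_0$.

Its mean is $(\kappa_n+O(1/N))(I-\Pi_1-\Pi_0)$. The variance formula for the beta distribution and polarization give $\operatorname{Var}(a^\top\Pi'a')\le C|a|^2|a'|^2p/N^2$.

Let $\Psi$ have rows $\psi_i^\top$, padded with zeros to $N$ rows. Then (7) equals
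$$N\Psi^\top\Pi_0\Psi/n^2+O_P(n^{-1/2})=\mathbb E[\psi z^\top]\,\mathbb E[\psi z^\top]^\top+O_P(n^{-1/2}).$$
For $N=\infty$, a Wishart matrix with $p-k$ degrees of freedom replaces $N\Pi'$, and the same bounds hold.

The plug-in estimator is therefore $\sqrt n$-consistent under $\mathbb P_\theta$, locally uniformly in $\theta$. By Lemma B.1, the same holds under $\mathbb W_\theta$.

## C The Limit of the Observed Information

**Proposition C.1.** If $\theta_n\to\theta$, then under the working model at $\theta_n$, the matrix $-\nabla^2M_n(\theta_n)/n$ converges in probability to a constant matrix $\mathcal I$. This matrix depends only on $(\theta,\gamma,\kappa)$ and satisfies

$$
\mathcal I=\mathcal I_0\big\{I-\gamma^{-1}Q(I-\kappa T^{-1})Q^\top\mathcal I\big\}.\tag{17}
$$

**Proof procedure.** The observed information involves the posterior variance of a sum of $n$ scores. Covariances of order $1/n$ between units contribute to it. We compute their total effect on one unit, average over units, and close the resulting equations by exact identities.

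### C.1 A Cavity Lemma

Let $\langle\cdot\rangle$ average $B$ under a density whose negative logarithm has Hessian at least $I$. Tildes denote centering, and superscripts index independent copies. We use the standard inequality (Bakry et al., 2014)

$$
\|\tilde F\|_r\le C_r\|\nabla F\|_r\qquad(r\ge2,\ C_2=1).\tag{18}
$$

Unit linear forms in $\tilde B$ thus have variance at most one, and quadratic forms of unit Frobenius norm have bounded variance. By duality, for columns $\tilde B_a,\tilde B_b$,

$$
|\langle F\tilde B\rangle|\le C\|F\|_2,\qquad |\langle F\tilde B_a\tilde B_b^\top\rangle|\le C\|F\|_2+C\sqrt p\,|\langle F\rangle|.\tag{19}
$$

**Lemma C.2.** Let $G\sim\mathcal N(0,I_p)$ be independent of $B$, and put
$$z=\varepsilon b_0+\varrho B_1^\top G/\sqrt p,\qquad \Gamma=\varrho^2\tilde B_1^\top\tilde B_1/p.$$
Assume that $\varepsilon\sqrt p$, $\varrho$, $|\langle b_0\rangle|$, and $|\langle B_1\rangle|/\sqrt p$ are bounded. Let $\phi$ be smooth, with derivatives of polynomial growth. Write $\Phi(x,\Gamma')=\mathbb E\,\phi(\mathcal N(x,\Gamma'))$, and evaluate $\Phi$ and its $x$-derivatives at $(\langle z\rangle,\langle\Gamma\rangle)$.

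Then, with errors measured in $L^2(G)$, we have $\langle\phi(z)\rangle=\Phi+O(p^{-1/4})$. For centered $F(B)$ with bounded fourth moment,

$$
\langle F\phi(z)\rangle=\nabla\Phi^\top\langle Fz\rangle+\tfrac12\operatorname{tr}\big(\nabla^2\Phi\,\langle F\Gamma\rangle\big)+O(p^{-3/4}),\tag{20}
$$

and both leading terms are $O(p^{-1/2})$.

*Proof.* Let $\Pi$ project onto the orthogonal complement of the columns of $\langle B_1\rangle$. Condition on $G_0=(I-\Pi)G$, which determines $\langle z\rangle$. The constants below grow polynomially in $|G_0|$. This is harmless, since $G_0$ lies in a space of dimension at most $k$.

Write $z=\langle z\rangle+e+a^\top G$, where
$$e=\varepsilon\tilde b_0+\varrho\tilde B_1^\top G_0/\sqrt p,\qquad a=\varrho\Pi\tilde B_1/\sqrt p.$$
By (18), the quantities $e$, $\Gamma-\langle\Gamma\rangle$, and $(a^1)^\top a^2$ are $O(p^{-1/2})$ in every $L^r$. Also $a^\top a-\Gamma=O(p^{-1})$.

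Let $\Theta(G)=\langle F\phi(z)\rangle$. Taylor's theorem and the identity $\partial_\Gamma\Phi=\frac12\nabla^2\Phi$ give
$$\mathbb E\Theta=\nabla\Phi^\top\langle Fe\rangle+\tfrac12\operatorname{tr}(\nabla^2\Phi\,\langle F\Gamma\rangle)+O(p^{-1}).$$

Evaluating the derivatives of $\Phi$ at $(\langle z\rangle+e,a^\top a)$ changes them by $O(p^{-1/2})$. Since $\langle F\rangle=0$, (19) yields
$$\mathbb E\nabla\Theta=\langle Fa\rangle\nabla\Phi+O(p^{-1}),\qquad |\mathbb E\nabla^2\Theta|=O(p^{-1}).$$
Expanding the square with two copies gives
$$\mathbb E|\nabla^3\Theta|^2\le C\,\mathbb E\big\langle|F^1F^2|\,|(a^1)^\top a^2|^3\,|\nabla^3\phi(z^1)|\,|\nabla^3\phi(z^2)|\big\rangle=O(p^{-3/2}).$$

The Hermite expansion shows that
$$\mathbb E(\Theta-\mathbb E\Theta-G^\top\mathbb E\nabla\Theta)^2\le|\mathbb E\nabla^2\Theta|^2+\mathbb E|\nabla^3\Theta|^2.$$
This proves (20). The size of its leading terms follows from (18) and (19).

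For the first claim, take $F=1$. Then $\mathbb E\Theta=\Phi+O(p^{-1/2})$, and the two-copy expansion gives $\operatorname{Var}\Theta\le\mathbb E|\nabla\Theta|^2=O(p^{-1/2})$. ∎

### C.2 Exact Identities and Moment Bounds

From now on, $\langle\cdot\rangle$ is the working posterior at $\theta_n$. Let $\Xi$ have rows $x_i^\top$, $i\le n$. Since $\kappa<1$, all moments of $\|\Xi\|$ are bounded for large $n$, by the tail bounds for extreme singular values of Gaussian matrices (Chen and Dongarra, 2005).

A posterior draw has the same joint law with the data as the generating $B$. Hence $b_0$, $|B|/\sqrt p$, $z_i$, and $L_i$ have bounded moments under $\mathbb E\langle\cdot\rangle$.

Call $f(l,z)$ *regular* if it is smooth in $z$ and all its $z$-derivatives, including order zero, grow polynomially in $(l,z)$. Write $f_i=f(L_i,z_i)$, and let $\operatorname{av}$ denote the mean over $i\le n$. Functions that depend on $\theta_n$ converge locally uniformly with uniform growth bounds, so we suppress this dependence.

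Fix $h$, and put
$$s=s_h,\qquad S=\sum_{i\le n}s_i,\qquad \delta[F]=\langle\tilde SF\rangle.$$
By (18), $\tilde S/\sqrt n$ has bounded moments. Define the tight quantities

$$
q=\frac{\langle B\rangle^\top\langle B\rangle}p,\quad K=\frac{\langle\tilde B^\top\tilde B\rangle}p,\quad m=\frac{\delta[b_0]}{\sqrt p},\quad A=\frac{\delta[B]^\top\langle B\rangle}p,\quad \dot K=\frac{\delta[\tilde B^\top\tilde B]}p .
$$

The law of large numbers under the prior gives $q+K\to I$. The Cramér–Rao inequality for the posterior gives $K\succeq(1+C\|\Xi\|^2)^{-1}I$.

Integration by parts states that $\langle(B-\sum_ix_ig_i^\top)F\rangle=\langle\nabla_BF\rangle$. Applying it to $1$, $\tilde S$, and the entries of $\tilde B$ and $\tilde B\tilde S$, we obtain

$$
\begin{aligned}
K&=(1+1/p)I+(n/p)\operatorname{av}\langle\tilde g_i\tilde z_i^\top\rangle,\\
m&=(n/p)\operatorname{av}\big(\delta[g_i]+\langle\nabla s_i\rangle\big),\\
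A&=(n/p)\operatorname{av}\big(\delta[z_i]\langle g_i\rangle^\top\big),\\
\dot K&=(n/p)\operatorname{av}\big(\delta[\tilde g_i\tilde z_i^\top]+\langle\nabla s_i\,\tilde z_i^\top\rangle\big).
\end{aligned}\tag{21}
$$

Each average is a linear combination of terms of the form

$$
\operatorname{av}\langle f_i\rangle\langle f'_i\rangle\qquad\text{or}\qquad\operatorname{av}\delta[f_i]\langle f'_i\rangle,\tag{22}
$$

with $f$ and $f'$ regular.

The summands in (22) are uniformly integrable. To see this, apply Cauchy–Schwarz and (18) to $\delta[\sum a_if_i]$, with $a_i=\delta[f_i]/(1+\langle|\nabla f_i|^2\rangle)$. This gives
$$\sum_i\frac{\delta[f_i]^2}{1+\langle|\nabla f_i|^2\rangle}\le\|\Xi\|^2\langle\tilde S^2\rangle.$$
Exchangeability and Hölder's inequality then bound each summand in $L^{3/2}$.

Let $\mathcal G_n$ collect $q,K,m,A,\dot K$ and the finitely many averages (22) that we use.

### C.3 Removing One Unit

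**Change of coordinates.** For finite $N$, the prior on affine maps $z(\cdot)$ has density proportional to $\exp\{-\frac{\kappa_n}2\sum_{i\le N}|z(X_i)|^2\}$. Let $\bar X_-$ and $W_-$ be the mean and scatter matrix of the covariates other than $X_n$. Use the new coordinates
$$z(X)=\varepsilon b_0+\kappa_n^{-1/2}B_1^\top W_-^{-1/2}(X-\bar X_-),\qquad \varepsilon=\{\kappa_n(N-1)\}^{-1/2}.$$

Deleting unit $n$ leaves a standard normal prior on $(b_0,B_1)$. The *reduced model* is thus a working model whose design is rescaled by $\sqrt{N/(N-1)}$. It obeys the bounds of Section C.2. Denote its posterior by $\langle\cdot\rangle_-$.

The standardized covariates of the reduced model are independent of $(\bar X_-,W_-,X_n)$. The multivariate $t$ representation of $W_-^{-1/2}(X_n-\bar X_-)$ gives

$$
z_n=\varepsilon b_0+\varrho B_1^\top G/\sqrt p,\qquad \varrho^2=\frac{N^2}{(N-1)\chi^2_{N-p-1}}\xrightarrow{P}\frac1{1-\kappa},
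$$

where $G$ and $\varrho$ are independent of each other and of the reduced standardized covariates. For $N=\infty$, the same representation holds with $\varepsilon=p^{-1/2}$ and $\varrho=1$.

**Change of measure.** Put $\phi(z)=f_{\theta_n}(L_n\mid z)\,e^{-\kappa_n|z|^2/2}$. Then

$$
\langle F\rangle=\langle F\phi(z_n)\rangle_-/\langle\phi(z_n)\rangle_- .\tag{23}
$$

Let $\mathbb Q$ be the law under which the reduced data follow the reduced model, while $(G,\varrho)$ and $L_n$ are independent of them and of each other. Under $\mathbb Q$, give $L_n$ a fixed positive density $f_0$. Normalizing the two Gaussian priors shows that the working law has the following density relative to $\mathbb Q$:

$$
\big\{1+\kappa_n(\varepsilon^2+\varrho^2|G|^2/p)\big\}^{k/2}\,\langle\phi(z_n)\rangle_-/f_0(L_n).\tag{24}
$$

The first factor tends to $(1-\kappa)^{-k/2}$. Under $\mathbb Q$, Lemma C.2 applies conditionally on the reduced data, $\varrho$, and $L_n$, on events of probability arbitrarily close to one. In particular, the denominator of (23) is bounded away from zero in probability.

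**Stability.** We claim that $\mathcal G_n$ differs from its reduced-model version $\mathcal G_n^-$ by $o_{\mathbb Q}(1)$.

The quantities $b_0/\sqrt p$ and $(B^1)^\top B^2/p$ are the pooled means of $z_i$ and $z_i^1(z_i^2)^\top$. Passing to the reduced model therefore removes only the contribution of unit $n$, up to factors $1+O(1/N)$. This changes $\mathcal G_n$ by $O_{\mathbb Q}(n^{-1/2})$, by (23), boundedness of $\phi$, and Cauchy–Schwarz.

Each remaining quantity has the form $\langle F\rangle$, where $F$ depends on at most three copies and on the reduced data, and $\langle F^4\rangle_-=O_{\mathbb Q}(1)$. For example, the second average in (22) corresponds to
$$F=\frac1{2n}\big(S_-^1-S_-^2\big)\sum_{i<n}\big(f_i^1-f_i^2\big)f_i'^{\,3},\qquad S_-=S-s_n.$$
Both factors have mean zero and are of order $\sqrt n$ by (18). The quantities $m$, $A$, and $\dot K=\delta[B^\top B]/p-A-A^\top$ are handled in the same way.

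Apply Lemma C.2 to the product of three copies, with $3k$ columns and test function $\phi(z^1)\phi(z^2)\phi(z^3)$. It gives $\langle F\rangle-\langle F\rangle_-=O_{\mathbb Q}(p^{-1/2})$, which proves the claim.

**The limit for unit $n$.** Let
$$\omega_0=\langle z_n\rangle_-,\qquad \dot\omega_0=\langle\tilde S_-z_n\rangle_-,$$
with centering under $\langle\cdot\rangle_-$. Under $\mathbb Q$, these vectors are jointly Gaussian given the reduced data and $\varrho$.

Pass to a subsequence along which $\mathcal G_n^-$ and their conditional covariance converge jointly in law. We keep the same symbols for the limits, which may be random. In the limit, $\omega_0$ has mean zero and covariance $q/(1-\kappa)$, and $\dot\omega_0$ has mean $m$. Their cross-covariance is $\operatorname{Cov}(\dot\omega_0,\omega_0)=A/(1-\kappa)$. Define
$$R=(1-\kappa)K^{-1},\qquad T=R+\kappa I\succeq I,\qquad \Delta=R\dot KR/(1-\kappa).$$

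By Lemma C.2, the reduced posterior law of $z_n$ tends to $\mathcal N(\omega_0,R^{-1})$. Thus (24) reweights the limiting joint law by $(1-\kappa)^{-k/2}e^{-\kappa|z|^2/2}f_\theta(L\mid z)/f_0(L)$. Since $q+K=I$, this weight has conditional mean one, and Le Cam's third lemma applies.

After reweighting, $z\sim\mathcal N(0,I)$ and $z\mid\omega_0\sim\mathcal N(T^{-1}R\omega_0,T^{-1})$. This is the single-unit model of Section 3, with $\omega=T^{-1}R\omega_0$.

Finally, $\delta[f_n]$ is the posterior covariance of $f_n$ with $s_n$, plus its posterior covariance with $S_-$. Evaluate the latter by (23) and (20), with $F=\tilde S_-/\sqrt n$. The error is $O_{\mathbb Q}(p^{-1/4})$. Jointly with $\mathcal G_n$, under the working law,

$$
\begin{aligned}
\langle f_n\rangle&\xrightarrow{d}\mathbb E_*f,\\
\delta[f_n]&\xrightarrow{d}\operatorname{Cov}_*\Big(f,\ s+z^\top R\dot\omega_0+\tfrac12(z-\omega_0)^\top\Delta(z-\omega_0)\Big).
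\end{aligned}\tag{25}
$$

### C.4 Closing the Equations

Let $\operatorname{av}\eta_i$ be one of the averages in $\mathcal G_n$. For bounded continuous $\chi$, exchangeability gives
$$\mathbb E[\chi(\mathcal G_n)\operatorname{av}\eta_i]=\mathbb E[\chi(\mathcal G_n)\eta_n].$$
By uniform integrability, the limit of the average equals the conditional mean of the limit of $\eta_n$, given the limit of $\mathcal G_n$.

By (10), $\operatorname{Cov}_*(g,z)=T\operatorname{Cov}_*(z)-I$. The first line of (21) therefore becomes
$$(1-\kappa)R^{-1}=I+\gamma^{-1}\{TC(T)-I\},$$
which is (2). So a solution exists. By Appendix A.1, $T$ is deterministic and $q=(T-I)R^{-1}$ is invertible.

Gaussian regression gives $\dot\omega_0=m+Aq^{-1}\omega_0$ plus an independent centered residual. The residual remains independent after reweighting, and it drops out of the conditional means. Since $q^{-1}\omega_0=(I-T^{-1})^{-1}\omega$, (25) yields

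$$
\operatorname{av}\delta[f_i]\langle f_i'\rangle\to\mathbb E\big[\operatorname{Cov}_*(f,\zeta)\,\mathbb E_*f'\big],\qquad \zeta=s+z^\top Rm+\ell_{A,\Delta}.\tag{26}
$$

Two further applications of (10) give

$$
\begin{aligned}
\mathbb E\big[\operatorname{Cov}_*(g,\zeta)+\nabla s\big]&=T\,\mathbb E\operatorname{Cov}_*(z,\zeta)-Rm,\\
\mathbb E\big[\operatorname{Cov}_*(\tilde g\tilde z^\top,\zeta)+\nabla s\,\tilde z^\top\big]&=T\,\mathbb E\operatorname{Cov}_*(\tilde z\tilde z^\top,\zeta)-\Delta C(T).
\end{aligned}
$$

The last three lines of (21) are thus exactly (11) and (3). By Appendix A.2, $(m,A,\Delta)$ is deterministic and does not depend on the subsequence. Hence (26) holds in probability.

Differentiating $M_n$ twice gives
$$-h'^\top\nabla^2M_n\,h/n=-\operatorname{av}\langle h'^\top\partial_\theta^2\log f_\theta(L_i\mid z_i)\,h\rangle-\operatorname{av}\delta[s_{h',i}].$$
Its limit is

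$$
h'^\top\mathcal Ih:=\mathbb E[s_{h'}s_h]-\mathbb E\operatorname{Cov}_*(s_{h'},\zeta).\tag{27}
$$

It remains to eliminate $m$. Put $\nu=T^{-1}Rm$. Since $\nu^\top g=s_{Q\nu}$,
$$\zeta=s_{h+Q\nu}+\ell_{A,\Delta}+\nu^\top(Tz-g).$$
By (10), the last term contributes nothing to (3). Hence $\ell_{A,\Delta}=\ell_{h+Q\nu}$.

Differentiating $\int s_{h'}f_\theta\,dl=0$ in $z$ gives $\mathbb E\nabla s_{h'}=-\mathbb E[g\,s_{h'}]$. With (10), this turns (27) into $\mathcal Ih=\mathcal I_0(h+Q\nu)$. It also turns the second line of (21) into $\gamma m=-Q^\top\mathcal Ih$. Substituting for $\nu$ proves (17). ∎

## D Proofs of Theorems 3.2, 4.1, and 4.2 and Corollary 5.1

### D.1 Proof of Theorem 4.1: LAN

By Proposition C.1 and contiguity, for every bounded sequence $h_n$,
$$-\nabla^2M_n(\theta+h_n/\sqrt n)/n\to\mathcal I\quad\text{in }\mathbb W_\theta\text{-probability}.$$

This convergence is dominated. Uniformly near $\theta$, strong log-concavity gives
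$$\langle|B|^2\rangle\le Cp+C\|\Xi\|^2\sum_i(1+|L_i|^2).$$
The second $\theta$-derivatives of $\log f_\theta$ grow at most quadratically in $(l,z)$, and $\nabla s_h$ grows at most linearly. By (18), $|\nabla^2M_n|/n$ is thus bounded near $\theta$ by a polynomial in $\|\Xi\|$ and $\operatorname{av}|L_i|^2$.

Integrating along segments gives the LAN expansion, and also

$$
\nabla M_n(\theta+h_n/\sqrt n)/\sqrt n=Z_n-\mathcal Ih_n+o_P(1).\tag{28}
$$

The vector $Z_n$ is a conditional mean of the normalized complete-data score, so it is tight. By contiguity, any subsequential limit $Z$ satisfies $\mathbb E\exp(h^\top Z-h^\top\mathcal Ih/2)=1$ for all $h$. Hence $Z\sim\mathcal N(0,\mathcal I)$.

Suppose that $\mathcal Ih=0$ for some $h\ne0$. Then $\mathbb W_\theta$ and $\mathbb W_{\theta+ch/\sqrt n}$ merge in total variation for every $c$. This contradicts the locally uniform $\sqrt n$-consistency in Appendix B.2. So $\mathcal I\succ0$. Multiplying (17) by $\mathcal I^{-1}$ shows that $\mathcal I_0$ is invertible and proves (8). ∎

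### D.2 Proof of Theorem 4.2: Asymptotic Normality

With probability arbitrarily close to one, $\tilde\theta$ takes one of boundedly many grid values within $O(n^{-1/2})$ of $\theta$. Therefore $\hat{\mathcal I}\to\mathcal I$, and (28) gives $\sqrt n(\hat\theta-\theta)=\mathcal I^{-1}Z_n+o_P(1)$. By Le Cam's third lemma, the limit law under $\mathbb W_{\theta+h/\sqrt n}$ is $\mathcal N(h,\mathcal I^{-1})$.

We now remove the mixing. By contiguity, (16), and a diagonal argument, every subsequence has a further subsequence with the following property. For all $h$, locally uniformly, the law of $\sqrt n(\hat\theta-\theta)$ under $\mathbb P_{\theta+h/\sqrt n}$ converges to a law $\mathcal L_h$. The map $h\mapsto\mathcal L_h$ is Lipschitz in total variation. Lemma B.1 gives
$$\mathbb E\,\mathcal L_{h+\mathcal N(0,\mathcal W)}=\mathcal N(h,\mathcal I^{-1}).$$

Gaussian convolution is injective on bounded continuous functions. Applying this to the characteristic function of $\mathcal L_h$, as a function of $h$, yields
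$$\mathcal L_h=\mathcal N(h,\mathcal I^{-1}-\mathcal W).$$
Continuity in total variation forces $\mathcal I^{-1}-\mathcal W\succ0$. By (8) and Lemma B.1,
$$\dot\tau^\top(\mathcal I^{-1}-\mathcal W)\dot\tau=\dot\tau^\top\mathcal I_0^{-1}\dot\tau+\gamma^{-1}\lambda^\top\{I-\kappa T^{-1}-(1-\kappa)I\}\lambda=V.$$
This proves asymptotic normality. Consistency of $\hat V$ follows from the same identity and contiguity. ∎

### D.3 Proof of Theorem 3.2: The Lower Bound

By monotone convergence, we may take $w$ bounded. Let $r$ be the left side of (6). Choose a subsequence along which the maximal risk over $\mathcal P_n(\theta,c)$ has upper limit at most $r$, for every $c$.

Regard $\sqrt n(\check\tau_n-\dot\tau^\top\theta)$ as taking values in $[-\infty,\infty]$. As in D.2, along a further subsequence it has limit laws $\mathcal L'_h$ that are continuous in $h$.

The asymptotic representation theorem states that limit laws of a statistic in a LAN experiment are laws of a randomized statistic in the Gaussian limit experiment (van der Vaart, 1998, Theorems 9.3 and 9.4). By Theorem 4.1 and Lemma B.1, there is therefore a Markov kernel $\mathsf K$ with
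$$\mathbb E\,\mathcal L'_{h+\mathcal N(0,\mathcal W)}=\mathsf K\circ\mathcal N(h,\mathcal I^{-1})\quad\text{for all }h.$$

The continuous family $\mathsf K\circ\mathcal N(h,\mathcal I^{-1}-\mathcal W)$ has the same Gaussian convolution, so it equals $\mathcal L'_h$. Thus $\mathsf K$ estimates $\dot\tau^\top h$ from one observation $\mathcal N(h,\mathcal I^{-1}-\mathcal W)$, with maximal risk at most $r$. The minimax risk of that problem is $\mathbb E\,w(|\mathcal N(0,V)|)$ (van der Vaart, 1998, Proposition 8.6). ∎

### D.4 Proof of Corollary 5.1

Restrict the supremum to $\mu=0$ and $\Sigma=I$. Given any estimator, simulate its unlabeled sample and rotate its labeled covariates by an independent uniform orthogonal matrix. The result is an invariant estimator for $N=\infty$ whose maximal risk is no larger.

Appendices B, C, and D.1–D.3 cover $N=\infty$. The bound depends only on $(\theta,\gamma,\kappa)$, and $\kappa=0$ in both settings. ∎

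## E Proof of Corollary 6.1: The Closed Form

Here $\Lambda_{21}=0$ and $\Lambda_{22}=b$. The single-unit model is symmetric under changing the signs of $z_2$ and the outcome error $\epsilon$. By uniqueness, $T$ is diagonal, and the model factorizes over the two coordinates.

Use the coordinates of Appendix A.2. Write
$$t=t_2,\qquad r=t-\kappa,\qquad v_0=\sigma^2+b^2/t,\qquad c=\sqrt{j_2/v_0}.$$
The second diagonal entry of (2) reads

$$
j_2=\frac{b^2}{b^2+\sigma^2t}=\frac{\gamma(t-1)}{t-\kappa}.\tag{29}
$$

The scores that are odd under the sign change are $s=\varphi\epsilon/\sigma$, with $\varphi\in\operatorname{span}(1,D,z_1)$. They are orthogonal under $\mathcal I_0$ to the other scores. For these scores, only the off-diagonal unknowns are nonzero. Equations (13) and (4) give

$$
\begin{aligned}
j_1y_{21}&=(1-j_2)j_1U_{12}-c\,\mathbb E[\varphi\bar g_1],\\
W_{12}U_{12}&=(1-j_1)(1-j_2)U_{12}-c\,\mathbb E[\varphi\tilde z_1],\\
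\mathcal I_0(s,s)&=\mathbb E(\mathbb E_*\varphi)^2/v_0+c\,\mathbb E\big[\varphi\,(H_{21}\omega_1+U_{12}\bar g_1)\big].
\end{aligned}
$$

For $\varphi=1$ the correction vanishes, so eliminating the intercept amounts to centering $\varphi$. Put $\eta=\sqrt{j_1}$ and
$$\varphi=\frac{D-\mathbb ED}{\sqrt{\operatorname{Var}D}}+\frac{\beta z_1}\eta .$$
Then $1/(V\operatorname{Var}D)$ is the stationary value of the quadratic $\mathcal I_0(s,s)$ in $\beta$.

Let $\Lambda_{11}\downarrow0$. Since $\bar g_1$ is a positive multiple of $D-\mathbb E_*P(D=1\mid z)$, the ratio $\bar g_1/\eta$ differs from the standardized treatment by $o(1)$ in $L^2$. Also $\eta\to0$ and $t_1-1\sim\eta^2(1-\kappa)/\gamma$. Consequently,

$$
\begin{aligned}
\mathbb E(\mathbb E_*\varphi)^2&\to(1+\beta)^2+\beta^2(1-\kappa)/\gamma,&\qquad \eta^{-1}\mathbb E[\varphi\bar g_1]&\to1+\beta,\\
\eta^{-1}\mathbb E[\varphi\omega_1]&\to\beta(1-\kappa)/\gamma,&\eta\,\mathbb E[\varphi\tilde z_1]&\to\beta .
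\end{aligned}
$$

Solving the two equations gives
$$\eta U_{12}\to-\frac{c\beta r}{\gamma t},\qquad \eta y_{21}\to-(1-j_2)\frac{c\beta r}{\gamma t}-c(1+\beta).$$
By (12), $\eta H_{21}=\eta\{(r/t)y_{21}-\kappa U_{12}\}/(1-\kappa)+o(1)$. Substitution and (29) yield
$$v_0\,\mathcal I_0(s,s)\to(1+\beta/t)^2+(r/\gamma)(\beta/t)^2 .$$

The minimum of this quadratic is $r/(r+\gamma)$. Using (29) again,
$$e_0(1-e_0)V\to v_0(1+\gamma/r)=\sigma^2+\frac{b^2}{t-1}.$$
With $x=b^2/(t-1)$, equation (29) is (9). ∎
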